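# A RARE-CLASS LAW FOR TAIL-INDEX ANNEALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heavy-tailed diffusion models are motivated by the expectation that large jumps help a sampler reach rare classes. Recent experiments suggest that annealing the tail index works better than fixing it. We determine, up to constants, how often these samplers generate a rare class when the network minimizes its population loss. Our targets have one head class and many rare classes in orthogonal directions of a high-dimensional space. For the Markov sampler with $N$ steps and any nondecreasing tail-index schedule $\alpha(t)$ that is below 2 near the data, a class of weight $w\asymp e^{-L}$ is generated with probability of order
$$\frac wL\int_0^1\min\{N,L^{\alpha(t)/2}\}\,dt .$$
Every fixed index $\alpha<2$ therefore loses almost all of a sufficiently long tail, however many steps are taken. Gaussian diffusion with a fixed number of steps loses a power of $w$ in the worst case. Annealing from heavy tails near the data to a Gaussian stage avoids both losses. It retains a fraction of order $\min\{1,N/L\}$ of every rare class, and no law on the noise levels has a better worst-case order.

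## 1 INTRODUCTION

Class imbalance is a main motivation for heavy-tailed diffusion. The Lévy–Itô model (Yoon et al., 2023) and the Denoising Lévy Probabilistic Model (DLPM; Shariatian et al., 2025) use $\alpha$-stable noise and report better coverage of underrepresented modes. Annealed DLPM (A-DLPM; Anonymous, 2026) lets $\alpha$ rise from 1.5 near the data to 2 at the terminal time. On long-tailed images it reports higher Recall than every tested fixed index, including the Gaussian one. That paper characterizes the accumulated noise, but leaves open what the sampler generates and which schedule is best.

Global error bounds are poorly suited to these questions, since deleting a class of weight $w$ costs only $w$ in total variation. We study instead the *coverage* $\widehat w/w$, where $\widehat w$ is the probability of generating the class.

The analysis rests on one observation. A class at distance $R$ from the head, with prior log-odds $-L$, is selected near the noise variance $R^2/(2L)$. Its coverage is comparable to the probability that the sampler visits a given interval of relative width $1/L$ near that variance. A deterministic grid can miss the whole critical region. Stable increments randomize the grid, but their jumps leave gaps that survive every refinement. An annealed schedule can use stable increments near the data to shift the grid at random, and Gaussian increments afterwards to keep it regular.

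Our contributions are as follows.

- **A two-sided rare-class law.** One formula gives the coverage for every annealing schedule, uniformly in the number of steps and the class weight. It applies to the scale-blind network and root-mean-square loss of DLPM, and also to the squared loss.
- **Failure of every fixed index.** For $\alpha<2$, coverage saturates at order $L^{\alpha/2-1}$. For $\alpha=2$, worst-case coverage is at most of order $e^{-cL/N^2}$.
- **Optimality of annealing.** A schedule that ends in a Gaussian stage attains the best worst-case order among all random grids. The guarantee also holds for the signal-corrected sampler of A-DLPM when that stage is long enough.

## 2 RELATED WORK

**Heavy-tailed diffusion.** We use the scale augmentation of Shariatian et al. (2025) and its extension to a variable index by Anonymous (2026). Jiao et al. (2026) anneal in the opposite direction with a different construction. Cherkaoui et al. (2026) bound the error of fixed-index models by initialization and training terms, and question their benefits experimentally. Hammani & Boyer (2026) prove Wasserstein bounds for stable reverse SDEs and show that extreme quantiles require a matched tail index. Shen & Zhao (2026) observe that the mixing law is irrelevant when the reverse kernels are exact and conditioned on the scales. We analyze the plug-in kernels used in practice, for which the mixing law matters. We know of no earlier theorem relating a tail-index schedule to rare-class probabilities.

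**Critical windows and blind denoising.** That classes are selected in narrow windows of noise levels is known from Biroli et al. (2024) and Li & Chen (2024). Xun & Price (2026) derive query lower bounds by hiding such a window. Kadkhodaie et al. (2026) show that a blind denoiser infers the noise level when the intrinsic dimension is low. We use their idea, and need a version that is uniform over mixed stable laws and over the number of steps.

**Probabilistic tools.** Our change of variables is that of stochastic localization (Montanari, 2023). Discretely observed boundary crossings are classical in sequential analysis (Siegmund, 1985), and our lower bound uses a double-sum argument in the manner of Pickands (1969). Counting the cells visited by a subordinator through truncated jumps appears in Barker (2019).

## 3 SAMPLING LONG-TAILED DATA WITH A VARIABLE TAIL INDEX

### 3.1 The variance clock

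Fix a continuous noise rate $\beta:[0,1]\to(0,\infty)$ and a schedule $\alpha:[0,1]\to(1,2]$. We call $\alpha$ *admissible* if it is nondecreasing and $\alpha(t_*)<2$ for some $t_*>0$. This includes every constant $\alpha<2$ and the half-cosine schedule $\alpha(t)=1.5+(1-\cos\pi t)/4$. An admissible schedule has a *Gaussian plateau* if it equals 2 on an interval of positive length.

For $1\le i\le N$, set
$$\alpha_i:=\alpha(i/N),\quad \beta_i:=1-e^{-\beta(i/N)/N},\quad q_i:=\prod_{j\le i}(1-\beta_j),\quad G_i:=\prod_{j\le i}(1-\beta_j)^{1/\alpha_j}.$$
Draw independent scales $A_i$ with $\mathbb Ee^{-\lambda A_i}=e^{-(2\lambda)^{\alpha_i/2}}$. After the state is divided by $G_i$, the conditional noise variance of A-DLPM becomes
$$V_i:=\sum_{j\le i}\Delta_j,\qquad \Delta_j:=\beta_j^{2/\alpha_j}A_j/G_j^2 .$$
We call $(V_i)$ the *clock*. With $a_i:=\alpha_i/2$,
$$\mathbb Ee^{-\lambda\Delta_i}=e^{-\mu_i\lambda^{a_i}},\qquad \mu_i:=\beta_i(2/G_i^2)^{a_i}\asymp 1/N. \tag{1}$$

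### 3.2 The denoiser and the reverse update

The normalized training input is $r_iX_0+\sqrt{V_i}Z$, with $Z\sim\mathcal N(0,I_d)$. We consider two signal coefficients.

- The *Markov* model has $r_i:=1$.
- The *corrected* model of Anonymous (2026) has $r_i:=q_i^{1/\alpha_i}/G_i$.

They have the same accumulated noise, and both equal DLPM for a constant index. In the corrected model, $r_1=1$ and $\log(r_{i+1}/r_i)=|\log q_i|(1/\alpha_i-1/\alpha_{i+1})$. For admissible $\alpha$, the sequence $r_i$ is thus nondecreasing, constant on a plateau, and at most $\bar r:=e^{\max\beta}$. For the Markov model, put $\bar r:=1$.

The network sees the state and the step, but not the scales. Minimizing the epsilon-RMSE loss yields, as the estimate of $X_0$, a geometric median of its posterior. The squared loss on $X_0$ yields the posterior mean. Let $D_i$ be either estimate. We call it *scale-aware* if the posterior is also conditioned on $V_i$.

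The sampler draws a clock and independent standard Gaussian vectors $\xi_i$. It starts at $x_N:=\sqrt{V_N}\,\xi_N$, computes $\widehat x_i:=D_i(x_i)$, and updates
$$x_{i-1}:=r_{i-1}\widehat x_i+\frac{V_{i-1}}{V_i}(x_i-r_i\widehat x_i)+\sqrt{\frac{V_{i-1}\Delta_i}{V_i}}\;\xi_{i-1}. \tag{2}$$
Its output is $\widehat x_1$. For the corrected model, this is Algorithm 2 of Anonymous (2026) in normalized coordinates.

### 3.3 Long-tailed targets

Let $e_1,\dots,e_K$ be orthonormal and let $e_0:=0$. The data are
$$X_0=Re_J+U,\qquad \Pr(J=k)=w_k,\quad 0\le k\le K .$$
The within-class variable $U$ is independent of $J$, satisfies $\|U\|\le R/2$, and lies in a finite-dimensional subspace orthogonal to the $e_k$. Its law is otherwise arbitrary. The target is embedded in $\mathbb R^d$ by appending zero coordinates.

Class 0 is the head. For $k\ge1$, define the rarity, critical variance, and generated weight by
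$$L_k:=\log\frac{w_0}{w_k},\qquad s_k:=\frac{R^2}{2L_k},\qquad \widehat w_k:=\Pr\big(\langle\widehat x_1,e_k\rangle>R/2\big).$$

Fix $w_*\in(0,1/2]$ and $0<s_-<s_+$. We assume throughout that
$$w_0\ge w_*,\qquad L_k\ge L_0,\qquad s_k\in[s_-,s_+]\quad(1\le k\le K).$$
Each tail class is therefore rare, although the tail may carry most of the mass. The constants $c,C,L_0,N_0$, and those implicit in $\asymp$, depend only on $\alpha,\beta,w_*,s_\pm$ unless stated otherwise.

## 4 WHICH SCHEDULE RECOVERS RARE CLASSES?

Define
$$Q(N,L):=\int_0^1\min\{N,L^{\alpha(t)/2}\}\,dt .$$

**Theorem 1 (Rare-class law).** *Let $\alpha$ be admissible. For every target in Section 3.3 there is $d_0$, independent of $N$, such that the Markov sampler satisfies*
$$c\,\frac{Q(N,L_k)}{L_k}\;\le\;\frac{\widehat w_k}{w_k}\;\le\; C\,\frac{Q(N,L_k)}{L_k} \tag{3}$$
*for all $d\ge d_0$, all $N\ge N_0$, and all $1\le k\le K$. With a scale-aware denoiser, (3) holds in every dimension containing the target.*

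For a constant $\alpha<2$, coverage is of order $\min\{N/L_k,L_k^{\alpha/2-1}\}$. Suppose, for example, that half of the data is spread evenly over $K$ tail classes. DLPM then gives the entire tail probability at most $C(\log K)^{\alpha/2-1}$, uniformly in $N\ge N_0$.

With a Gaussian plateau, coverage is instead of order $\min\{1,N/L_k\}$. The next theorem shows that this order is optimal and that a purely Gaussian schedule does not attain it.

**Theorem 2 (Limits of arbitrary and deterministic clocks).** *Let $0<V_1<\dots<V_N$ have any joint law, and run (2) with $r_i=1$ and a scale-aware denoiser. Fix $L\ge L_0$, and consider the targets with $K=1$, $U=0$, $L_1=L$, and $s_1=s$.*

*(i) For some $s\in[s_-,s_+]$, we have $\widehat w_1/w_1\le C\min\{1,N/L\}$.*

*(ii) Suppose that the set of clock values in a nondegenerate interval $I\subset[s_-,s_+]$ is deterministic. Then for some $s\in I$, we have $\widehat w_1/w_1\le Ce^{-cL/N^2}$, with constants depending also on $|I|$.*

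For $\alpha\equiv2$, the clock is deterministic and the denoiser is automatically scale-aware. Part (ii) then gives $\widehat w_1\le Cw_1^{1+c/N^2}$. It also applies to a scale-aware sampler whose schedule begins with a Gaussian stage that accumulates variance beyond $s_-$. The order of the two stages therefore matters.

The optimal guarantee survives the signal correction. Write $q(t):=\exp\{-\int_0^t\beta\}$.

**Theorem 3 (Optimal coverage for A-DLPM).** *Let $\alpha$ be admissible with a Gaussian plateau starting at $t_1:=\inf\{t:\alpha(t)=2\}$. Suppose that $2/q(1)-2/q(t_1)>s_+$. For every target in Section 3.3 there is $d_0$ such that the corrected sampler satisfies*
$$\widehat w_k/w_k\ge c\min\{1,N/L_k\}$$
*for all $d\ge d_0$, all $N\ge N_0$, and all $1\le k\le K$.*

Table 1 collects the consequences. The half-cosine row follows from (3) and $2-\alpha(t)\asymp(1-t)^2$.

Table 1: **Worst-case coverage** over $s\in[s_-,s_+]$ at rarity $L$, for the Markov sampler, up to constants.

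| Schedule | Coverage |
|---|---|
| Fixed $\alpha<2$ | exactly of order $\min\{N/L,\;L^{\alpha/2-1}\}$ |
| Gaussian | at most $\min\{N/L,\;e^{-cL/N^2}\}$ |
| Half-cosine annealing | at least $\min\{1,N/L\}/\sqrt{\log L}$ |
| Annealing to a Gaussian plateau | exactly of order $\min\{1,N/L\}$ |
| Any clock, scale-aware denoiser | at most $\min\{1,N/L\}$ |

One annealed schedule thus matches every fixed index up to a constant at all budgets $N\ge N_0$, and exceeds each by an unbounded factor at some budget. Against $\alpha<2$, the factor is of order $L^{1-\alpha/2}$ when $N\ge L$. Against Gaussian diffusion, it is at least a power of $1/w$ when $N$ is fixed.

The proofs have three parts. Appendix A computes the probability that the clock visits a short interval. Appendix B expresses coverage on an arbitrary grid through the intervals visited. Appendix C transfers that result to scale-blind networks. Appendix D combines them.

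**Scope of the theoretical results.** The results concern population-optimal networks, unclipped scales, and a finite noise horizon. The threshold $d_0$ is not explicit, and the separations are asymptotic in $\log(1/w)$. They do not quantitatively explain the CIFAR experiments of Anonymous (2026), which clip the scales and use the full cosine noise schedule. For a varying index with signal correction we prove only Theorem 3, so the corrected half-cosine sampler is not covered. Optimality is among samplers of the form (2).

## 5 CONCLUSION

On these targets, stable increments help rare classes by randomizing the noise levels and harm them by skipping levels. Annealing to a Gaussian plateau keeps the first effect and removes the second. The proofs use the noise only through the levels visited, which suggests randomly shifted Gaussian grids as a baseline for future comparisons.

## APPENDIX

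## A WHERE THE CLOCK LANDS

In this appendix, $\alpha$ is admissible and $N\ge4/t_*$. Put $i_*:=\lfloor t_*N\rfloor\ge t_*N/2$. Let $g_i:=\sum_{j\le i:\,a_j=1}\mu_j$ be the deterministic part of $V_i$, so that $g_i=0$ for $i\le i_*$.

**Lemma 4 (Clock estimates).** *Fix $0<\delta<1<M$.*

*(a) For $h>0$, $\mathbb E\min\{\Delta_i/h,1\}\asymp\min\{1,h^{-a_i}/N\}$. For $h\ge1$, $\mathbb E\min\{V_i/h,1\}\le C(i/N)h^{-1/2}$.*

*(b) The density of $V_{i_*}$ is at most $C$. Every $V_i$ has density at most $C/\delta$ on $[\delta,\infty)$.*

*(c) For every interval $I\subset[g_i+\delta,M]$, $\Pr(V_i\in I)\ge c_{\delta,M}(i/N)|I|$.*

*Proof.* Part (a) follows from (1), $a_i\ge1/2$, and $1-e^{-x}\asymp\min\{x,1\}$.

For (b), let $i\le i_*$, $\psi(y):=\sum_{j\le i}\mu_jy^{a_j}$, and $c_*:=\cos(\pi\alpha(t_*)/4)>0$. The characteristic function $\chi$ of $V_i$ satisfies
$$|\chi(y)|\le e^{-c_*\psi(|y|)},\qquad |\chi'(y)|\le\psi'(|y|)e^{-c_*\psi(|y|)} .$$
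Thus $\int|\chi'|\le2/c_*$. Fourier inversion and integration by parts bound the density at $v$ by $1/(\pi c_*v)$. For $i=i_*$, we have $\psi(y)\ge c\sqrt y$ on $y\ge1$, so $\int|\chi|\le C$ and the density is bounded. Convolution preserves this bound for $i>i_*$.

For (c), write $S:=V_i-g_i$ as the sum of the points of a Poisson process with intensity
$$\nu(x):=\sum_{j\le i:\,a_j<1}\frac{\mu_ja_j}{\Gamma(1-a_j)}\,x^{-1-a_j},\qquad x>0.$$
We first show that $\Pr(S\le\delta)\ge c_\delta$.

The length of the interval $\{t:1-\eta<\alpha(t)/2<1\}$ tends to zero with $\eta$. By (1), we can fix $\eta$ so that, for all large $N$, the increments from this interval sum to at most $\delta/2$ with probability at least $1/2$.

For the remaining indices, the points above $y\in(0,1)$ have total intensity at most $C/y$. The points below $y$ have expected sum at most $Cy^\eta$. Fix $y$ with $Cy^\eta\le\delta/4$. These indices then contribute at most $\delta/2$ with probability at least $e^{-C/y}/2$.

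This proves the claim for large $N$. For the finitely many other $N$, it holds because a positive stable law of index below 1 charges every neighborhood of zero.

Now put $I':=I-g_i\subset[\delta,M]$. The Mecke equation (Last & Penrose, 2017, Theorem 4.1) gives the equality in
$$M\Pr(S\in I')\ge\mathbb E[S;S\in I']=\int_0^\infty x\nu(x)\Pr(S+x\in I')\,dx\ge\Pr(S\le\delta)\,|I|\inf_{0<x\le M}x\nu(x).$$
The indices $j\le\min\{i,i_*\}$ show that the infimum is at least $c_M\,i/N$. □

**Proposition 5 (Visiting a short interval).** *Fix $0<\delta<1<M$. Let $L\ge1$, and let $I\subset[\delta,M]$ be an interval of length $h\in[\delta/L,M/L]$. With constants depending also on $\delta$ and $M$,*
$$\Pr(V_i\in I\text{ for some }i)\asymp Q(N,L)/L .$$

*Proof.* Set $\Delta_{N+1}:=\infty$, $p_{N+1}:=1$, and $p_j:=\min\{1,L^{a_j}/N\}$ for $j\le N$. The sequence $p_j$ is nondecreasing, and $\mathbb E\min\{\Delta_j/h,1\}\asymp p_j$ by Lemma 4(a). Monotonicity and $Q\ge1$ give
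$$Q\le\sum_{i=1}^Np_{i+1}\le Q+2\le3Q .$$

For the upper bound, decompose according to the last visit. Independence and Lemma 4(b) give
$$\sum_{i=1}^N\Pr(V_i\in I,\ V_i+\Delta_{i+1}\notin I)\le C\sum_{i=1}^N\mathbb E\min\{\Delta_{i+1},h\}\le ChQ .$$

For the lower bound, the increments between successive visits sum to at most $h$. Hence
$$\mathbf 1\{V_i\in I\text{ for some }i\}\ge\tfrac12\sum_{i=1}^N\mathbf 1\{V_i\in I\}\min\{\Delta_{i+1}/h,1\}.$$
By Lemma 4(c), the expectation is at least $ch\sum_{i:\,g_i\le\delta/2}(i/N)\,p_{i+1}$.

If $g_N\le\delta/2$, the terms with $i\ge N/2$ contribute at least $cQ$ to this sum. Otherwise, by (1), at least $cN$ indices $i\ge i_*$ have $g_i\le\delta/2$ and $a_{i+1}=1$. They contribute at least $c\min\{N,L\}\ge cQ$. □

## B COVERAGE ON AN ARBITRARY GRID

Fix deterministic times $0=\tau_0<\tau_1<\dots<\tau_N$ and independent standard Brownian motions $B^1,\dots,B^K$. Consider
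$$\ell^k_0=-L_k,\qquad \ell^k_{n+1}=\ell^k_n+\big(u^k_n-\tfrac12\big)(\tau_{n+1}-\tau_n)+B^k(\tau_{n+1})-B^k(\tau_n). \tag{4}$$
The variables $u_n^k\in[0,1]$ may depend on the Brownian paths up to $\tau_n$ and on independent auxiliary randomness. We require only
$$u^k_n\le4e^{\ell^k_n},\qquad 1-u^k_n\le8e^{-\ell^k_n}\Big(1+\sum_{j\ne k}e^{\ell^j_n}\Big). \tag{5}$$
Sums and products over classes run over the tail classes. In Appendix C, $\ell^k$ will be the log-odds of class $k$ against the head, and $Ru^k$ the predicted $e_k$-coordinate.

Define the set of occupied cells and an envelope by
$$\mathcal C:=\{\lfloor\tau_n\rfloor:1\le n\le N\},\qquad \varphi_L(m):=\frac1{\sqrt L}\exp\Big\{-\frac{(m-2L)^2}{1000(m+L)}\Big\}.$$
Comparison with Gaussian and geometric sums gives
$$\sum_{m\ge0}\varphi_L(m)\le C,\qquad\sum_{m\notin[L,3L]}\varphi_L(m)\le Ce^{-cL}. \tag{6}$$
The same bounds hold if the exponent of $\varphi_L$ is halved.

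For a fixed class $k$, we write $L:=L_k$ and omit the superscript $k$. The process without feedback is $\Lambda(\tau):=-L-\tau/2+B(\tau)$.

**Proposition 6 (Upper bound).** *Under (4) and (5),*
$$\Pr\big(u_n>1/16\text{ for some }n\big)\le Ce^{-L}\sum_{m\in\mathcal C}\varphi_L(m).$$

*Proof.* *Step 1.* We remove the feedback pathwise. Put $b:=\log64$, and let $T$ be the first index with $\ell_T\ge-b$. On the event in question, $1\le T\le N$. Write
$$\ell_n=\Lambda(\tau_n)+F_n,\qquad F_n:=\sum_{i<n}u_i(\tau_{i+1}-\tau_i).$$
Set $\tau:=\tau_T$, $O:=\ell_T+b\ge0$, and
$$\zeta:=\max_{0\le\tau'\le\tau}\{\Lambda(\tau')-\Lambda(\tau)+(\tau-\tau')/4\}\ge0 .$$
Since $F$ is nondecreasing, $\ell_i\le\ell_T+\zeta-(\tau-\tau_i)/4$ for $i<T$. By (5),
$$u_i\le\tfrac1{16}\min\{1,e^{O+\zeta-(\tau-\tau_i)/4}\}.$$
Comparing the sum with an integral yields
$$F_T\le\frac1{16}\int_0^\infty\min\{1,e^{O+\zeta-y/4}\}\,dy=\frac{O+\zeta+1}4 .$$
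Consequently $\Lambda(\tau)+\zeta/4\ge-b-1/4$. At the maximizing $\tau'$, this says
$$\tfrac34B(\tau)+\tfrac14B(\tau')\ge L+\tfrac5{16}\tau+\tfrac3{16}\tau'-b-\tfrac14 . \tag{7}$$

*Step 2.* Fix $m\in\mathcal C$ and an integer $0\le m'\le m$, and put $j:=m-m'$. We bound the probability that (7) holds for some $\tau,\tau'$ with integer parts $m,m'$. Define
$$\Xi:=B(m')+\tfrac34\big[B(m)-B(\min\{m'+1,m\})\big].$$
Its variance $v$ satisfies
$$\max\{m-j,\;9(m-1)/16\}\le v\le(9m+7m')/16 .$$
Let $\omega_l:=\sup_{0\le y\le1}|B(l+y)-B(l)|$ and $\rho:=\omega_m+\omega_{m'}+b+1/4$. Then $\rho$ is independent of $\Xi$, and $\mathbb Ee^{2\rho}\le C$. Inequality (7) implies
$$\Xi\ge L+v/2+j/32-\rho .$$

For $|\theta|\le1/100$ and any real $x$, exponential tilting gives
$$\Pr(\Xi\ge x)\le\frac C{\sqrt{1+v}}\exp\{-(1+\theta)x+(1+\theta)^2v/2\}.$$
At $x=L+v/2+j/32-\rho$, the exponent is at most
$$-L+\theta(m/2-L)+\theta^2m/2-j/50+2\rho .$$
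Take $\theta:=(2L-m)/(200(m+L))$, average over $\rho$, and sum over $j$. The contribution of the cell $m$ is at most
$$\frac{Ce^{-L}}{\sqrt{1+m}}\exp\Big\{-\frac{(m-2L)^2}{500(m+L)}\Big\}\le Ce^{-L}\varphi_L(m).$$
For $m<L$, the last inequality uses half of the exponent to absorb $\sqrt L$. Summing over $m\in\mathcal C$ completes the proof. □

For the lower bound, we must also keep the other tail classes from taking over. The next lemma does this for steps of any size.

**Lemma 7 (A potential that tolerates feedback).** *Let $0<z<1$, $0\le u\le z/16$, and $z':=z\exp\{(u-\frac12)t+B(t)\}$. For every $t\ge0$,*
$$\mathbb E\frac{z'}{1+z'}\le\frac z{1+z}.$$

*Proof.* Put $z_t:=ze^{B(t)-t/2}$, $p_t:=z_t/(1+z_t)$, and $f(t):=\mathbb Ep_t$. Since $z'/(1+z')\le e^{ut}p_t$, it suffices to show $f(t)\le p_0e^{-zt/16}$.

Itô's formula gives $f'=-\mathbb E[p_t^2(1-p_t)]$. Also $\mathbb E[1/(1-p_t)]=1+z$. By Cauchy–Schwarz, $f^2\le-(1+z)f'$, and therefore $f(t)\le p_0/(1+zt/4)$. This proves the claim when $zt\le16$.

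When $zt\ge16$, use $p_t\le\sqrt{z_t}/2$ to obtain $f(t)\le p_0z^{-1/2}e^{-t/8}$. The claim follows from $z^{-1/2}\le e^{1/z}\le e^{t/16}$. □

**Proposition 8 (Lower bound).** *Fix $0<\varepsilon\le1/16$. Let $\mathcal E_k$ be the event that both of the following hold:*

- *$u^j_n\le\varepsilon$ for all $j\ne k$ and all $n$;*
- *for some $n_*$ with $\tau_{n_*}\le3L$, we have $u^k_n\ge1-\varepsilon$ for all $n\ge n_*$.*

*Under (4) and (5), with $c$ and $L_0$ depending also on $\varepsilon$,*
$$\Pr(\mathcal E_k)\ge\frac{ce^{-L}}{\sqrt L}\,\#\{m\in\mathcal C:|m-2L|\le\sqrt L\}.$$

*Proof.* *Step 1.* Condition on the whole path of $B^k$ and on the auxiliary randomness. For $j\ne k$, set
$$z^j_n:=\frac4\varepsilon e^{\ell^j_n},\qquad H^j_n:=\min\Big\{1,\frac{2z^j_n}{1+z^j_n}\Big\},\qquad \Pi_n:=\prod_{j\ne k}(1-H^j_n).$$
If $\Pi_n>0$, then every $z^j_n<1$ and $u^j_n\le\varepsilon z^j_n$. Given the past, the next increments are independent across $j$. Lemma 7 therefore shows that $\Pi_n$ is a $[0,1]$-valued submartingale; the required inequality is trivial when $\Pi_n=0$.

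For large $L_0$, we have $H^j_0\le8w_j/(\varepsilon w_0)\le1/2$. Hence $\Pi_0\ge p_*:=\exp\{-16/(\varepsilon w_*)\}$. By optional stopping, with conditional probability at least $p_*/2$, the process $\Pi_n$ never falls below $p_*/2$. On that event, for all $n$,
$$u^j_n\le\varepsilon\quad(j\ne k),\qquad\sum_{j\ne k}e^{\ell^j_n}\le\sum_{j\ne k}H^j_n\le\log(2/p_*).$$
Choose a constant $b\ge2$ with $8e^{-b}(1+\log(2/p_*))\le\varepsilon$. On the same event, (5) shows that $\ell_n\ge b$ implies $u_n\ge1-\varepsilon$.

*Step 2.* Choose one grid point from each occupied cell with $|m-2L|\le\sqrt L$, and list them as $y_1<y_2<\cdots$. Let $E_i:=\{\Lambda(y_i)\in[2b,2b+1]\}$. The density of $\Lambda(y)$ at $x$ is
$$\frac{e^{-L-x}}{\sqrt{2\pi y}}\exp\Big\{-\frac{(L+x-y/2)^2}{2y}\Big\},$$
so $\Pr(E_i)\ge ce^{-L}/\sqrt L$. For $j>i$, a Chernoff bound gives $\Pr(E_j\mid E_i)\le e^{1/2-(y_j-y_i)/8}$, and $y_j-y_i\ge j-i-1$. Thus $Y:=\sum_i\mathbf 1_{E_i}$ satisfies $\mathbb EY^2\le C\,\mathbb EY$. By Cauchy–Schwarz, $\Pr(Y>0)\ge c\,\mathbb EY$.

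*Step 3.* On $\{Y>0\}$, let $\tau_{n_*}$ be the first $y_i$ at which $E_i$ occurs. With conditional probability $1-e^{-b/2}\ge1/2$,
$$B(\tau)-B(\tau_{n_*})\ge-b-(\tau-\tau_{n_*})/4\qquad\text{for all }\tau\ge\tau_{n_*}.$$
These events depend only on $B^k$, so intersecting with the event of Step 1 retains at least a fraction $p_*/2$ of their probability. On the intersection, $\ell_{n_*}\ge\Lambda(\tau_{n_*})\ge2b$. Induction in (4) gives
$$\ell_n\ge b+(\tfrac14-\varepsilon)(\tau_n-\tau_{n_*})\ge b\qquad(n\ge n_*).$$
Hence $\mathcal E_k$ occurs. □

## C REDUCTION FOR THE TRAINED DENOISER

### C.1 The sampler as a log-odds walk

Set $1/V_{N+1}:=0$, $r_{N+1}:=r_N$, $\widehat x_{N+1}:=0$, and $c_j:=r_{j-1}/V_{j-1}-r_j/V_j$. Dividing (2) by $V_{i-1}$ gives
$$\frac{x_{i-1}}{V_{i-1}}=\frac{x_i}{V_i}+c_i\widehat x_i+\Big(\frac1{V_{i-1}}-\frac1{V_i}\Big)^{1/2}\xi_{i-1}.$$
Realize the noise terms as increments of a Brownian motion $\widetilde B$ in $\mathbb R^d$, independent of the clock. Then $W(v):=v\widetilde B(1/v)$ is also a Brownian motion, and
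$$x_i=V_i\sum_{j>i}c_j\widehat x_j+W(V_i),\qquad \sum_{j>i}c_j=\frac{r_i}{V_i},\qquad c_j\le\bar r\Big(\frac1{V_{j-1}}-\frac1{V_j}\Big). \tag{8}$$

At a given step, write $x^k:=\langle x_i,e_k\rangle$ and $u^k:=\langle\widehat x_i,e_k\rangle/R$. The scale-aware log-odds of class $k$ against the head are
$$\ell^k:=-L_k+\frac{r_iR\,(x^k-r_iR/2)}{V_i}.$$
As long as $r_i$ keeps a constant value $r$, these log-odds satisfy (4) with $\tau_n:=r^2R^2/V_{N+1-n}$ and $u_0^k:=0$.

**Lemma 9 (Means and medians).** *Let $\pi_0,\dots,\pi_K$ be the class probabilities of a posterior. Its mean and each of its geometric medians satisfy $u^k\in[0,1]$ and*
$$(1-\pi_k)u^k\le2\pi_k,\qquad\pi_k(1-u^k)\le2(1-\pi_k). \tag{9}$$
*In particular, (5) holds whenever each $\pi_k/\pi_0$ is within a factor 2 of $e^{\ell^k}$.*

*Proof.* For the mean, $u^k=\pi_k$. A geometric median lies in the closed convex hull of the support, because projection onto that hull reduces all distances. The hull has diameter at most $2R$.

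If $u^k>0$, move the median at unit speed in the direction $-e_k$. Distances to points outside class $k$ decrease at rate at least $u^k/2$. The other distances increase at rate at most 1. Minimality gives the first inequality. If $u^k<1$, moving in the direction $e_k$ gives the second. □

For the scale-aware Markov sampler, Propositions 6 and 8 now apply conditionally on any clock. With $L=L_k$,
$$\frac{ce^{-L}}{\sqrt L}\sum_{|m-2L|\le\sqrt L}\Pr(m\in\mathcal C)\;\le\;\widehat w_k\;\le\; Ce^{-L}\sum_{m\ge0}\varphi_L(m)\Pr(m\in\mathcal C). \tag{10}$$

### C.2 Inferring the noise level

From now on, $\alpha$ is admissible and $N\ge4/t_*$. The density of $\sqrt{V_i}Z$ at $y$ is $f_i(\|y\|^2)$, where $f_i(\rho):=\mathbb E[(2\pi V_i)^{-d/2}e^{-\rho/(2V_i)}]$. Put $\Phi(x):=x-1-\log x$ and
$$\kappa_i(v):=-2(\log f_i)'(d\,v)=\frac{\mathbb E[V_i^{-1}e^{-d\Phi(v/V_i)/2}]}{\mathbb E[e^{-d\Phi(v/V_i)/2}]}.$$
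Since $f_i$ is log-convex, $\kappa_i$ is nonincreasing.

**Lemma 10 (Uniform identification).** *Fix $0<\delta<1<M$. As $d\to\infty$, $\kappa_i(v)\to1/v$ uniformly over $N$, $1\le i\le N$, and $v\in[g_i+\delta,M]$.*

*Proof.* Fix $\eta>0$. There is $\eta'>0$ such that $\Phi(v/V)\ge2\eta'$ whenever $v\in[\delta,M]$ and $|1/V-1/v|>\eta$. Moreover, $|1/V-1/v|\,e^{-\Phi(v/V)}\le C_{\delta,M}\min\{V,1\}$. By Lemma 4(a), these values of $V_i$ contribute at most $C_{\delta,M}(i/N)e^{-(d-2)\eta'}$ in absolute value to the numerator of $\kappa_i(v)-1/v$.

On an interval of fixed length with left endpoint $v$, we have $\Phi(v/V)\le\eta'$. By Lemma 4(c), the denominator is at least $c_{\delta,M,\eta}(i/N)e^{-d\eta'/2}$. The factors $i/N$ cancel, so $|\kappa_i(v)-1/v|\le\eta+o(1)$ uniformly. □

### C.3 Transfer to the scale-blind sampler

Fix $\varepsilon:=1/(16\bar r)$ and $\delta_0:=s_-/(256\bar r)$.

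**Proposition 11 (Reduction).** *For every target there is $d_0$, independent of $N$, such that the following hold for $d\ge d_0$ and $L=L_k$.*

*(a) For the Markov sampler, both bounds in (10) hold up to an additive error $Ce^{-3L}$.*

*(b) For the corrected sampler, let $\mathcal H$ be a clock event on which $r_i=r$ at every step with $V_i\ge\delta_0$. Put $\mathcal C:=\{\lfloor r^2R^2/V_i\rfloor\}$. The lower bound in (10) holds, up to the same error, with $\Pr(\mathcal H,\,m\in\mathcal C)$ in place of $\Pr(m\in\mathcal C)$.*

*Proof.* *Step 1.* We define a good event. Let $\bar L:=\max_jL_j$, so that $K\le e^{\bar L}/w_*$ and $R^2\ge2s_-\bar L$. The event
$$|\langle W(v),e_j\rangle|\le R/8\qquad\text{for all }v\le\delta_0\text{ and all }j \tag{11}$$
fails with probability at most $2Ke^{-R^2/(128\delta_0)}\le Ce^{-3\bar L}$.

Split $W=W^\parallel+W^\perp$ along the data subspace and its complement. Choose $\delta<\min\{1,\delta_0/2\}$ small, and then $M>\max\{1,2\delta_0\}$ and $M'$ large. By Lemma 4(a,b), we can do so independently of $N$ and $d$ so that
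$$V_{i_*}\ge2\delta,\qquad V_N\le M/2,\qquad\sup_{v\le M}\|W^\parallel(v)\|\le M'$$
hold outside an event of probability $e^{-3\bar L}$. For large $d$, Doob's $L^2$ inequality gives the same failure bound for
$$\sup_{v\le M}\big|\,\|W^\perp(v)\|^2/d-v\,\big|\le d^{-1/4}.$$
Let $\Omega$ be the intersection of all these events. Then $\Pr(\Omega^c)\le Ce^{-3\bar L}$.

*Step 2.* We compute the posterior on $\Omega$. Predictions lie in the convex hull of the data. By (8), the component of $x_i$ in the data subspace is therefore bounded independently of $N$ and $d$. For every data point $y$,
$$\|x_i-r_iy\|^2/d=V_i+o(1)$$
uniformly as $d\to\infty$. For each value of $U$, the mean value theorem gives
$$\log\frac{f_i(\|x_i-r_iU-r_iRe_k\|^2)}{f_i(\|x_i-r_iU\|^2)}=r_iR\,(x^k-r_iR/2)\,\kappa_i(v),\qquad v=V_i+o(1). \tag{12}$$
Bounds on this ratio that are uniform in $U$ pass to $e^{L_k}\pi_k/\pi_0$.

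Suppose first that $V_i\ge\delta_0$. Then $V_i\ge g_i+2\delta$, since either $g_i=0$ or $V_i-g_i\ge V_{i_*}$. By Lemma 10, $\pi_k/\pi_0$ is within a factor 2 of $e^{\ell^k}$ for large $d$. Thus (5) holds at every such step.

Suppose next that $V_i<\delta_0$. Then $g_i<\delta_0$, and Lemma 10 gives $\kappa_i(v)\ge\kappa_i(2\delta_0)\ge1/(3\delta_0)$ for large $d$. Since $R^2/(12\delta_0)\ge2L_k$, (12) yields
$$x^k\le\tfrac R4\ \Longrightarrow\ \frac{\pi_k}{\pi_0}\le e^{-L_k},\qquad x^k\ge r_iR-\tfrac R4\ \Longrightarrow\ \frac{\pi_k}{\pi_0}\ge e^{L_k}. \tag{13}$$

*Step 3.* On $\Omega$, decisions persist through the steps with $V_i<\delta_0$. Consider such a step. If $u^k\le\varepsilon$ at all earlier sampling steps, then (8) and (11) give $x^k/R\le\bar r\varepsilon+1/8\le1/4$. By (9) and (13), $u^k\le2e^{-L_k}\le\varepsilon$ again.

Now suppose that every $u^j$ with $j\ne k$ has stayed at most $\varepsilon$. Suppose also that $u^k\ge1-\varepsilon$ ever since some step with clock value at least $s_-/2$. Then (8) and (11) give
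$$r_i-x^k/R\le\bar r\varepsilon+2\bar r\delta_0/s_-+1/8\le1/4 .$$
Also $x^j\le R/4$ for $j\ne k$. By (9) and (13), $1-u^k\le2e^{-L_k}/w_0\le\varepsilon$ again. Both properties therefore persist to the output.

*Step 4.* Condition on the clock, assumed to lie in $\mathcal H$ in case (b). Define a comparison process by (4), using the same noise. It uses the actual predictions until the first step at which $V_i<\delta_0$ or (5) fails. From then on it uses $u^j=e^{\ell^j}/(1+\sum_le^{\ell^l})$. This process is adapted and always satisfies (5). On $\Omega$, it agrees with the sampler at all steps with $V_i\ge\delta_0$.

In case (a), $\varepsilon=1/16$. If $\Omega$ holds and the comparison process never has $u^k>1/16$, Step 3 shows that class $k$ is not generated. Proposition 6 gives the upper bound.

In either case, suppose that $\Omega$ holds and the comparison process satisfies $\mathcal E_k$. The condition $\tau_{n_*}\le3L$ corresponds to a clock value at least $2s_-/3$. Step 3 then shows that class $k$ is generated. Proposition 8 gives the lower bound. □

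## D PROOFS OF THE MAIN THEOREMS

*Proof of Theorem 1.* Put $L:=L_k$. The cell $m$ is occupied exactly when the clock visits $(R^2/(m+1),R^2/m]$. For $L\le m\le3L$, this interval lies in $[s_-/2,2s_+]$ and has length of order $1/L$. Proposition 5 gives $\Pr(m\in\mathcal C)\asymp Q(N,L)/L$.

Insert this into (10), or into Proposition 11(a) for the scale-blind denoiser, and use (6) and $e^{-L}\asymp w_k$. Since $Q\ge1$, the cells outside $[L,3L]$ and the error $Ce^{-3L}$ are absorbed when $L_0$ is large. □

*Proof of Theorem 2.* Here $R^2=2sL$. For (i), draw $s$ uniformly from $[s_-,s_+]$, independently of the clock. Fix a clock value $V$ and an integer $m\ge L$. The event $\lfloor2sL/V\rfloor=m$ requires $V\le2s_+$ and confines $s$ to an interval of length $V/(2L)$. Its probability is thus at most $C/L$.

The average of $\Pr(m\in\mathcal C)$ over $s$ is therefore at most $C\min\{1,N/L\}$. By (6) and (10), the same bound holds for the average of $\widehat w_1/w_1$. Some $s$ attains it.

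For (ii), the clock values in $I$ divide it into at most $N+1$ deterministic pieces. Let $s$ be the midpoint of a longest piece. Every clock value $V$ has $|V-s|\ge c/N$, and hence $|R^2/V-2L|\ge cL/N$. It follows that
$$\frac{(m-2L)^2}{m+L}\ge\frac{cL}{N^2}-C\qquad\text{for all }m\in\mathcal C .$$
Apply this to half of the exponent of $\varphi_L$, and sum the other half by (6). The upper bound in (10) gives the claim. □

*Proof of Theorem 3.* Let $i_1$ be the first index with $\alpha_{i_1}=2$, and let $r$ be the common value of $r_i$ for $i\ge i_1$. Put $S:=V_{i_1-1}$ and $\mathcal H:=\{\delta_0/4\le S\le\delta_0/2\}$. On $\mathcal H$, every step with $V_i\ge\delta_0$ lies on the plateau, so Proposition 11(b) applies.

On the plateau, $V_i=S+g_i$ and $G_i^2=q_i/r^2$. Therefore
$$g_N=2r^2\sum_{j\ge i_1}\frac{\beta_j}{q_j}=2r^2\Big(\frac1{q_N}-\frac1{q_{i_1-1}}\Big)\ge(1+c)\,r^2s_+$$
for $N\ge N_0$, by the hypothesis on $q$.

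Put $L:=L_k$. A cell $m$ with $|m-2L|\le\sqrt L$ corresponds to an interval $I$ of length of order $1/L$, within distance $C/\sqrt L$ of $r^2s_k$. For large $L_0$, we have $I\subset[\delta_0,g_N]$.

The values $g_{i_1-1},\dots,g_N$ run from 0 to $g_N$ with gaps of order $1/N$. For large $N_0$, the set
$$[\delta_0/4,\delta_0/2]\cap\bigcup_{i\ge i_1}(I-g_i)$$
is thus a finite union of intervals of total length at least $c\min\{1,N/L\}$. Since $i_1-1\ge i_*$, Lemma 4(c) applied to $S$ gives $\Pr(\mathcal H,\,m\in\mathcal C)\ge c\min\{1,N/L\}$.

Proposition 11(b) now yields $\widehat w_k\ge ce^{-L}\min\{1,N/L\}-Ce^{-3L}$. The last term is absorbed when $L_0$ is large. □
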